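# Targets Are Not Enough: Limits of Oracle Matching in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Datamodel Matching unlearns by predicting the outputs of the retrained model and fine-tuning toward them. Its idealized form, Oracle Matching, receives the true outputs and can unlearn linear models exactly. We determine how far this approach can go in a basic non-convex model: wide matrix factorization, trained from an orthonormal initialization by one fixed-order pass of SGD, on a data graph without short cycles. Our lower bounds cover every procedure that linearly combines gradients at training inputs, with any targets and step sizes. This includes SGD with momentum, but not Adam.

We show that short runs of such procedures conserve a *cross-ratio of four held-out predictions* that exposes the deleted example. When batches are perfect matchings and labels are $\pm1$, this yields tight bounds. Exactly unlearning an example seen $\tau$ steps ago, and not in the first batch, takes $\Theta(\tau)$ steps. Now let the squared relative step size $p$ tend to zero, with $pT\to\infty$ for $T$ training steps. For all but a vanishing fraction of examples, removing any constant fraction of the example's influence takes $\Theta(p\tau)$ steps. With the random sampling of Datamodel Matching, it takes $\Omega(p\tau)$ *times* the gradient evaluations of retraining. Oracle Matching run to convergence by gradient flow fits all its targets and removes only a vanishing fraction of the influence.

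## 1 Introduction

An unlearning algorithm should turn a trained model into one that behaves as if some of its training data had never been there. Most practical algorithms attempt this by fine-tuning, and they do not know where the model's predictions ought to end up [HST+24].

Georgiev et al. [GRP+24] call this the *missing targets* problem and propose to solve it with data attribution. Their Oracle Matching (OM) fine-tunes on training inputs toward the predictions of the retrained model. Datamodel Matching (DMM) replaces those predictions by datamodel estimates. They report strong experiments and prove that OM converges geometrically for ridge regression. This suggests that better attribution is the route to better unlearning. Attribution with vanishing error has since become available under a stability assumption [Gun26].

Suppose, then, that the targets are perfect. Is fine-tuning toward them an efficient way to unlearn a non-convex model? Recent impossibility results [YHGA25, RSS26, CSZ26] do not answer this question, because they withhold information from the algorithm.

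**This work.** We give a negative answer for wide matrix factorization, trained by one pass of SGD on a graph without short cycles. The fine-tuning procedure may know the data, the training order and the retrained weights. It must only build its output as a linear combination of the trained model and gradients at training inputs.

1. **A conserved cross-ratio.** Four held-out predictions satisfy an identity that short fine-tuning cannot break and that the retrained model violates (Theorem 1). For the square loss, their cross-ratio, whenever defined, gives the magnitude of the deleted label.
2. **The cost of unlearning.** For perfect-matching batches and $\pm1$ labels, an example's influence travels a distance $\mu$ through the graph, proportional to the example's age. In a long-training, small-step regime, almost every example keeps a $1-o(1)$ fraction of its influence after any $0.99\mu$ full-batch steps (Theorem 3). The same is true after OM is run to convergence by gradient flow (Theorem 4).
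3. **A matching algorithm.** In that regime, $O(\mu)$ steps remove almost all of the influence (Theorem 5). The algorithm uses the training order and no oracle.

Section 2 defines the setting, and Section 3 presents the cross-ratio. Section 4 gives the quantitative bounds. Section 5 adds a small hard instance and a lower bound for full-batch training. Related work is in Appendix A and proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Matrix factorization

The parameters form a matrix with one row $\theta_a\in\mathbb R^m$ for each vertex $a\in V$, such as a user, an item or a word. An input is a pair of distinct vertices, and the prediction is
$$f_{ab}(\theta)=\langle\theta_a,\theta_b\rangle .$$
The training set $S$ is a graph on $V$ whose edges $e$ carry labels $y_e$.

We take $m\ge|V|$ and initialize at a matrix $\theta^0$ with orthonormal rows. Appendix B.7 treats Gaussian initialization. In *one-pass training*, $S$ is partitioned into batches $B_1,\dots,B_T$, and the examples within a batch share no vertex. An example in $B_s$ has *time* $s$. For a loss $\ell$, a step size $\eta$ and a weight-decay factor $\gamma\in(0,1]$, the update is
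$$\theta^s=\gamma\theta^{s-1}-\eta\sum_{e\in B_s}\ell'(f_e(\theta^{s-1}),y_e)\nabla f_e(\theta^{s-1})=(\gamma I+W_s)\theta^{s-1}. \tag{1}$$
Here $W_s$ is symmetric, with entry $w_e=-\eta\ell'(f_e(\theta^{s-1}),y_e)$ on each $e\in B_s$.

**Standing assumption.** The graph has no cycle of length at most $30T^2$.

This idealizes sparse random data, which is locally tree-like. It implies that each example has prediction zero when it is first seen (Appendix B.1), so $w_e=-\eta\ell'(0,y_e)$. For the square loss $\frac12(f-y)^2$, this is $w_e=\eta y_e$.

### 2.2 Unlearning by fine-tuning

The forget set is one example $e_0=\{i,j\}$, with time $t$, *age* $\tau=T-t$ and coefficient $w=w_{e_0}$. The retain set is $S_R=S\setminus\{e_0\}$. The trained model is $\theta=\theta^T$. The retrained model $\theta^*$ comes from the same schedule with $e_0$ omitted. The predictions of neither model depend on which orthonormal initialization is used.

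**Definition 1 (Fine-tuning).** A *$K$-step fine-tuning procedure* computes, for $k=1,\dots,K$,
$$g_k=\sum_{e\in S_k}c_{k,e}\nabla f_e(Z_k),\qquad S_k\subseteq S,\quad c_{k,e}\in\mathbb R,\quad Z_k\in\operatorname{span}(\theta,g_1,\dots,g_{k-1}).$$
It outputs some $X\in\operatorname{span}(\theta,g_1,\dots,g_K)$. All choices may be random and may depend on anything, including $\theta^*$.

This covers SGD with momentum, weight decay and norm clipping, applied to any loss of the training predictions. In particular, it covers gradient ascent, and it covers OM and DMM as given in Algorithms 1 and 2 of [GRP+24], with any datamodel.

We measure error relative to doing nothing:
$$R(X)=\frac{d(X,\theta^*)}{d(\theta,\theta^*)},\qquad d(X,Y)^2=\sum_{\{a,b\}}\big(f_{ab}(X)-f_{ab}(Y)\big)^2 .$$
If predictions are observed with Gaussian noise of a common variance, $d^2$ is proportional to the sum of the per-input KL divergences. So $R^2$ is a smoothed, normalized counterpart of the KLoM score of [GRP+24].

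We also use one consequence of $(\varepsilon,\delta)$-unlearning [NRS21]: an event of probability zero under retraining has probability at most $\delta$ after unlearning.

## 3 A conserved cross-ratio

### 3.1 Motivation: the missing directions problem

For a linear model trained by SGD, $\theta^*-\theta$ lies in the span of the training inputs. One step of Definition 1 therefore unlearns exactly, and OM on all of $S$ converges to $\theta^*$.

In a factorized model, the gradient directions change during training. The example $e_0$ mixes row $j$ into row $i$, and later steps copy that mixture to ever more distant rows. Undoing it requires moving those rows in a direction that their own gradients no longer offer. Targets do not supply this direction.

### 3.2 The invariant

The *depth* of a vertex is its distance from $\{i,j\}$. The vertices of depth at most $12T^2$ induce a tree. Removing $i$ and $j$ splits this tree into *branches*, each attached to $i$ or $j$ by one example. A branch is *early* if that example has time less than $t$, and *late* otherwise. A vertex in a branch is *increasing* if the times increase along the path to it from $\{i,j\}$.

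**Theorem 1** (Proof in Appendix B.1)**.** *Consider one-pass training. Let $a,a'$ lie in early branches at $i,j$ respectively, and let $b,b'$ lie in late branches at $i,j$ respectively. If their depths lie in $(K,2T]$, then every $K$-step fine-tuning procedure outputs an $X$ with*
$$\gamma^2 f_{ab'}(X)\,f_{a'b}(X)=w^2 f_{ab}(X)\,f_{a'b'}(X). \tag{2}$$
*If the four vertices are increasing and every $w_e$ is nonzero, then at $\theta^*$ the left side is zero and the right side is not.*

For the square loss, an observer who queries these four held-out pairs obtains
$$\frac{f_{ab'}(X)f_{a'b}(X)}{f_{ab}(X)f_{a'b'}(X)}=\Big(\frac{\eta\,y_{e_0}}{\gamma}\Big)^2$$
whenever the denominator is nonzero. A deleted rating in $\{1,\dots,5\}$ is then recovered exactly. On a user–item graph one can take $a,a'$ to be users and $b,b'$ to be items, so ordinary queries suffice.

**Corollary 2** (Proof in Appendix B.1)**.** *Suppose every batch is a perfect matching, every $w_e\ne0$, and $2\le t<T$. A procedure that takes fewer than $\tau$ steps, or uses fewer than $2^{\tau-1}$ distinct retained examples, is not $(\varepsilon,\delta)$-unlearning for any $\varepsilon$ and any $\delta<1$.*

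For comparison, restoring the checkpoint $\theta^{t-1}$ and replaying training takes $\tau+1$ steps.

## 4 The cost of approximate unlearning

We now show that the obstruction accounts for nearly all of the example's influence.

**Setting.** We call one-pass training *regular* if every batch is a perfect matching, all $|w_e|$ are equal, and
$$p:=\frac{w^2}{\gamma^2+w^2}\in(0,\tfrac14].$$
The $|w_e|$ are equal for arbitrary $\pm1$ labels under the square, logistic or hinge loss. Suitable graphs exist for every $T$: take a $T$-regular bipartite graph of large girth and split it into perfect matchings. Set
$$\mu=p\tau .$$
The *long-training regime* is $p\to0$ and $pT\to\infty$, for example $p=T^{-1/2}$. In this regime, all but a vanishing fraction of examples have $pt\to\infty$ and $\mu/\log(pT)\to\infty$. We call these examples *typical*.

### 4.1 Lower bounds for all targets

To model the loops of OM and DMM, consider procedures that run for $E$ epochs on uniformly random subsets of $r$ retained examples. The subset may be fixed or redrawn each epoch. Each epoch visits it in an independent uniformly random order, with any batch size, and $e_0$ may join every batch. We call this *random sampling of cost* $\lambda=Er/|S_R|$. Retraining from scratch has cost 1.

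**Theorem 3** (Proof in Appendix B.3)**.** *Consider regular training with $t\ge2$, and put $\varepsilon_0=p+\frac1{p(t-1)}$. The output $X$ of any fine-tuning procedure satisfies the following.*

*(a) If the procedure takes $K\le\mu$ steps, then*
$$R(X)^2\ge1-\varepsilon_0-4e^{-(\sqrt\mu-\sqrt K)^2}.$$

*(b) If it uses random sampling of cost $\lambda\le\mu$, then*
$$\mathbb E\,R(X)^2\ge1-\varepsilon_0-8e^{2\sqrt{\lambda\mu}-\mu}.$$

*(c) If it uses at most $r$ distinct retained examples, however chosen, then*
$$R(X)^2\ge1-\varepsilon_0-4e^{-\mu/8}-2rp^{\mu/2}.$$

For a typical example, part (b) says that DMM can spend $\mu/5$ times the cost of retraining and remove only an $o(1)$ fraction of the influence. No improvement in attribution changes this. Part (c) limits the better sampling strategies that [GRP+24] propose as future work.

### 4.2 Oracle matching at convergence

Unlimited optimization of the matching objective does not help either.

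**Theorem 4** (Proof in Appendix B.4)**.** *Consider regular training with $\mu\ge4$, and any $S'\subseteq S$. Run gradient flow from $\theta$ on*
$$\tfrac12\sum_{e\in S'}\big(f_e(X)-f_e(\theta^*)\big)^2 .$$
*The objective tends to zero exponentially fast. Yet at all times, and in the limit,*
$$R(X)\ge1-15(1+pT)^2e^{-\mu/2},\qquad \frac{\|X-\theta^*\|_F}{\|\theta-\theta^*\|_F}\ge1-4e^{-\mu/2}.$$

The geometric convergence proved in [GRP+24] for linear models thus persists here for the matching loss. However, the limit is the wrong model. A typical example's influence lies almost entirely on held-out pairs, so a very small movement fits every target.

### 4.3 A matching upper bound

The missing directions can be rebuilt. Our algorithm first gathers the old rows $\theta_i^{t-1}$ and $\theta_j^{t-1}$ from the rows into which training mixed them. It then sends a correction outward along the same paths.

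**Theorem 5** (Proof in Appendix B.5)**.** *Consider regular training. There is a $(2\tau+2)$-step fine-tuning procedure that uses $2^{\tau+1}-1$ examples and outputs $\theta^*$. For $\varepsilon\in(0,1)$, let*
$$k=\min\Big\{\tau,\ \Big\lceil 8\mu+2\log\frac{90(1+pT)^4}{\varepsilon}\Big\rceil\Big\}.$$
*There is a $(2k+2)$-step procedure that uses at most $2e^\mu p^{-k}$ examples and achieves $R(X)\le\varepsilon$. Both procedures need only the training data, its order and the training hyperparameters.*

Together, the bounds give the following costs for typical examples in the long-training regime.

| Goal | Fine-tuning steps | Distinct examples |
|---|---|---|
| Exact unlearning | between $\tau$ and $2\tau+2$ | $\Theta(2^\tau)$ |
| $R\le\varepsilon$, for fixed $\varepsilon\in(0,1)$ | $\Theta(\mu)$ | $(1/p)^{\Theta(\mu)}$ |

## 5 Beyond regular training

**A small instance.** Regular graphs of large girth are very large compared with $T$. A constant error is already unavoidable on a small tree, for a number of steps linear in the size of the dataset.

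**Proposition 6** (Proof in Appendix B.3)**.** *For every even $L\ge2$ there is a dataset of $n=4L+1$ examples, trained at width $n+1$ by one pass of single-example SGD on the square loss, with the following property. For one of its examples, every fine-tuning procedure with at most $(n-1)/8$ steps has $R(X)\ge1/8$.*

**Full-batch case.** When examples are revisited, a rank inequality takes the place of the cross-ratio.

**Theorem 7** (Proof in Appendix B.6)**.** *Train by (1) with $B_s=S$ for all $s\le T$, and retrain with $B_s=S_R$. Suppose that no coefficient $w_e$ vanishes at any step of either run, and that $i$ and $j$ each have two branches reaching depth $2T$. Then any fine-tuning procedure that reproduces all predictions of $\theta^*$ takes at least $(T-1)/2$ steps.*

## 6 Conclusion and Discussion

In the model studied here, the reduction from unlearning to attribution is limited by its fine-tuning stage. For typical examples, perfect targets do not lower the order of the number of steps, while knowledge of the training order attains it. We close with some consequences and limitations.

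**Evaluating on held-out inputs.** With $S'=S$, the limit in Theorem 4 agrees exactly with retraining on both the forget set and the retain set. An evaluation restricted to those sets would report perfect unlearning. For large $\mu$, the remaining error is spread over many held-out predictions, each of which changes little.

**Leaving the span.** Definition 1 excludes injected noise, fine-tuning on new inputs, and coordinatewise optimizers such as Adam. The experiments of [GRP+24] use Adam, although they report similar results with SGD. We do not know whether Adam can beat our step bounds.

**Other models and schedules.** Our proofs use a wide bilinear model, a fixed order and the absence of short cycles. For repeated passes, we prove only the exact lower bound of Theorem 7. Constant-error bounds for many epochs, and for deep networks, remain open.

## Appendix A: Related work

**Limits of unlearning.** Yu et al. [YHGA25] show that unlearning from forget-set gradients depends on the order of training, so methods oblivious to that order cannot always match retraining. Radić et al. [RSS26] bound the memorization that forget-only unlearning requires. Cheng et al. [CSZ26] prove error floors for a ReLU model when some retained examples are hidden, and these floors vanish with full access to the data. Our bounds hold with full information and count fine-tuning steps. The work [EM26] bounds the parameter displacement needed to unlearn early data in two-layer linear networks. We allow steps of unbounded size.

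**Matching outputs.** Dolgova and Stich [DS26] show, for linear models, that agreement with retraining on retained points need not extend to test points. They trace the gap to the targets used on the forget set. In Theorem 4 those targets are correct too. Bhattacharjee et al. [BFU+26] construct networks with the right outputs that retain old features internally. In our setting, the residue arises from ordinary training and is visible in predictions.

**Algorithms.** Unlearning methods for recommender systems include influence-function updates [Z+23] and low-rank corrections [PSPC26]. Mu and Klabjan [MK24] obtain non-convex guarantees by returning to an earlier iterate and continuing training. Theorem 5 shares the idea of retracing training.

**Techniques.** Equation (2) is a weighted version of Spearman's tetrad constraint. The relation between graph separation and ranks of covariance blocks is developed in [STD10]. The fact that span methods move information one edge per step is standard in decentralized optimization [SBB+17]. Lemma 11 is an instance of Haagerup's inequality [Haa79], and the short-path argument in Theorem 4 is of the kind used in [OS19].

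Locality alone would not prove our bounds, because local updates can destroy a correlation. The tetrad constraint shows that they cannot destroy the unwanted predictions while keeping the wanted ones.

## Appendix B: Proofs

Write $A_s=\gamma I+W_s$, $u=\theta_i^{t-1}$ and $v=\theta_j^{t-1}$. Let $\mathbf 1_a\in\mathbb R^V$ be the indicator of $a$.

### B.1 Proofs of Theorem 1 and Corollary 2

**Training coefficients.** By (1), $\theta_a^s$ is a combination of the initial rows of vertices joined to $a$ by paths of at most $s$ examples, all of time at most $s$. Suppose $\{a,b\}$ has time $s$. If $\theta_a^{s-1}$ and $\theta_b^{s-1}$ involved a common initial row, this example would close a cycle of length less than $2T$. The two rows are therefore orthogonal, and $w_e=-\eta\ell'(0,y_e)$ in both training and retraining.

**Locality of fine-tuning.** We have $g_k=C_kZ_k$, where $C_k$ is symmetric and supported on $S_k$. So $X=h\theta$, where $h$ is a linear combination of $I$ and products $C_{k_d}\cdots C_{k_1}$ with $k_1<\dots<k_d$. For $b\ne a$, the entry $h_{ab}$ can be nonzero only if the examples along some path from $b$ to $a$ were used in strictly increasing steps.

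Call a branch vertex $a$ of depth at most $2T$ *shielded* if row $a$ of $h$ is supported on $a$'s own branch, at depth at most $10T^2$. This holds if the depth of $a$ exceeds $K$. It also holds if no example used in fine-tuning contains $a$. Trained rows of depth at most $10T^2$ depend only on the tree of Section 3.2, so we may compute them in that tree.

**Lemma 8.** *There are numbers $o_a$, for shielded vertices in early branches, and $\alpha_b$, for shielded vertices in late branches, with the following property. For all shielded $a,a',b,b'$ in branches placed as in Theorem 1, the predictions of $X$ are*
$$f_{ab}=\gamma o_a\alpha_b,\qquad f_{a'b'}=\gamma o_{a'}\alpha_{b'},\qquad f_{ab'}=w\,o_a\alpha_{b'},\qquad f_{a'b}=w\,o_{a'}\alpha_b .$$

*Proof.* Let $\mathcal H_i$ be the span of the initial rows of $i$ and its early branches. Let $\mathcal L_i$ be the span of the initial rows of its late branches. Define $\mathcal H_j$ and $\mathcal L_j$ likewise. These four spaces are mutually orthogonal.

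A branch attached to $i$ at time $s$ interacts with the rest of the tree only once. At that step it adds to row $i$ a combination of its own initial rows. At all times, its rows are combinations of its own initial rows and $\theta_i^{s-1}$.

By induction, $\theta_i^s\in\mathcal H_i$ for $s<t$, and $\theta_i^s\in\mathbb R\theta_i^t+\mathcal L_i$ for $s\ge t$. The same holds at $j$. Here $\theta_i^t=\gamma u+wv$ and $\theta_j^t=\gamma v+wu$, with $u\in\mathcal H_i$ and $v\in\mathcal H_j$.

So early rows at $i$ lie in $\mathcal H_i$, and late rows at $i$ lie in $\mathbb R\theta_i^t+\mathcal L_i$. A shielded row of $X$ lies in the same space as the trained rows of its branch. Hence
$$X_a\in\mathcal H_i,\quad X_{a'}\in\mathcal H_j,\quad X_b\in\alpha_b(\gamma u+wv)+\mathcal L_i,\quad X_{b'}\in\alpha_{b'}(\gamma v+wu)+\mathcal L_j .$$
Set $o_a=\langle X_a,u\rangle$ and $o_{a'}=\langle X_{a'},v\rangle$, and take inner products. ∎

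*Proof of Theorem 1.* Lemma 8 gives (2). The same formulas describe $\theta^*$, with $h=I$ and $w$ replaced by zero. So its two cross predictions vanish. It remains to show that its factors $o$ and $\alpha$ are nonzero at increasing vertices.

Suppose the times along a path from a vertex $c$ to a vertex $x$ increase and all exceed $s$. Following (1) along this path shows that the final row of $x$ is a nonzero multiple of $\theta_c^s$ plus a remainder. The remainder is a combination of initial rows in the subtrees attached to $c$ after time $s$. Taking $c=i$ and $s=t$ gives $\alpha_b\neq0$.

For $a$, let $\{i,c\}$ be the example that attaches its branch, and let $s<t$ be its time. The subtrees attached to $c$ after time $s$ contribute nothing to $u$. So $o_a$ is a nonzero multiple of
$$\langle\theta_c^s,u\rangle=\gamma^{t-1-s}\langle\theta_c^s,\theta_i^s\rangle=\gamma^{t-s}w_{\{i,c\}}\big(\|\theta_c^{s-1}\|^2+\|\theta_i^{s-1}\|^2\big)\ne0 .$$
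The argument at $j$ is the same. ∎

*Proof of Corollary 2.* Each vertex meets one example of each time. Thus each of the four classes (early or late, at $i$ or at $j$) contains an increasing vertex of depth $\tau$, and at least $2^\tau-1$ increasing vertices in all.

If $K<\tau$, the vertices of depth $\tau$ are shielded. If fewer than $2^{\tau-1}$ retained examples are used, they touch at most $2^\tau-2$ vertices, so each class again has a shielded increasing vertex. The event that some increasing quadruple satisfies (2) then has probability one after unlearning, and probability zero under retraining. ∎

### B.2 How influence spreads in regular training

Multiplying $\gamma$ and every $w_e$ by one constant rescales $\theta$ and $\theta^*$ equally. This preserves relative errors and only reparametrizes time in Theorem 4. For regular training we may therefore assume
$$w_e^2=p,\qquad \gamma^2=q:=1-p .$$
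Then $W_s^2=pI$, and every row of every $\theta^s$ is a unit vector. Define
$$\kappa_a^s=\theta^s\theta_a^s\in\mathbb R^V,\qquad \psi_i=A_T\cdots A_{t+1}\mathbf 1_i,\qquad \chi_i=A_T\cdots A_t(\kappa_i^{t-1}-\mathbf 1_i),$$
and define $\psi_j,\chi_j$ likewise. Put $M=4pq(t-1)$.

**Lemma 9.** *The vector $\psi_i$ is supported on $i$ and its late branches, and $\chi_i$ is supported on its early branches. Both supports have depth at most $2T$, and $\|\psi_i\|^2=1$, $\|\chi_i\|^2=M$.*

*The distribution $\psi_i^2$ is obtained from $i$ by $\mathrm{Bin}(\tau,p)$ moves away from $e_0$. For $t\geq2$, the distribution $\chi_i^2/M$ is obtained from some initial distribution by $\mathrm{Bin}(\tau+1,p)$ such moves. In either case, a vertex reached by $d$ moves has probability at most $p^d$.*

*Proof.* The vector $\kappa_a^s$ is supported within distance $2s$ of $a$, on a subtree of examples of time at most $s$. We first show that $\|\kappa_a^s\|^2=1+4pqs$.

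Let $e=\{a,b\}$ have time $s$. Then $\kappa_a^s=A_sx$ with $x=\gamma\kappa_a^{s-1}+w_e\kappa_b^{s-1}$. By the girth assumption, the two summands have disjoint supports, and $e$ is the only example of time $s$ inside their union. Since $x_a=\gamma$ and $x_b=w_e$,
$$\|A_sx\|^2=\|x\|^2+2\gamma\,x^\top W_sx=q\|\kappa_a^{s-1}\|^2+p\|\kappa_b^{s-1}\|^2+4pq .$$
The formula follows by induction. In particular, $\|\kappa_i^{t-1}-\mathbf 1_i\|^2=M$.

Now consider a factor $A_s$ in the definition of $\psi_i$ or $\chi_i$. It acts on a vector supported on a subtree at $i$ whose examples have time less than $s$. The time-$s$ partner of each support vertex is a new child outside that subtree. For $s=t$, this uses the fact that $\kappa_i^{t-1}-\mathbf 1_i$ vanishes at $i$.

So each vertex keeps a fraction $q$ of its squared value and passes a fraction $p$ to a new child. The depth reached is at most $2(t-1)+\tau+1\le2T$. All the claims follow. ∎

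**Lemma 10.** *The difference $f_{ab}(\theta)-f_{ab}(\theta^*)$ equals*
$$w\big[\psi_i(a)\chi_j(b)+\chi_i(a)\psi_j(b)+2\gamma\psi_i(a)\psi_j(b)\big]$$
*for $a$ on the side of $i$ and $b$ on the side of $j$. It equals $p\,\psi_c(a)\psi_c(b)$ when both are on the side of $c\in\{i,j\}$, and is zero otherwise. Consequently,*
$$3p\le d(\theta,\theta^*)^2\le p(2M+4q+p).$$
*Moreover, $f_{ab}(\theta^*)=\gamma\chi_i(a)\psi_i(b)$ for $a$ early and $b$ late at $i$, and likewise at $j$.*

*Proof.* The two runs have the same update matrices except at step $t$. Therefore
$$\theta=\theta^*+w(\psi_iv^\top+\psi_ju^\top), \tag{3}$$
where $u,v$ are orthonormal.

In retraining, step $t$ maps $\mathbf 1_i$ to $\gamma\mathbf 1_i$ and acts as $A_t$ on $\kappa_i^{t-1}-\mathbf 1_i$. Hence $\theta^*u=\gamma\psi_i+\chi_i$, and similarly $\theta^*v=\gamma\psi_j+\chi_j$. Expanding $\theta\theta^\top$ with (3) gives the two formulas.

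The vectors $\psi_i,\psi_j,\chi_i,\chi_j$ have disjoint supports. So the cross pairs contribute exactly $p(2M+4q)\ge3p$ to $d^2$, and the remaining pairs contribute at most $p^2$.

Finally, apply Lemma 8 to $\theta^*$. There $o_a=\langle\theta^*_a,u\rangle=\chi_i(a)$ and $\gamma\alpha_b=\langle\theta_b^*,u\rangle=\gamma\psi_i(b)$. ∎

**Lemma 11.** *Let $\Pi$ keep the rows of depth at most $3T$. Then $\|\Pi\theta\|_{\rm op}$ and $\|\Pi\theta^*\|_{\rm op}$ are at most $\Lambda:=3(1+pT)^2$.*

*Proof.* It suffices to bound $\Pi A_T\cdots A_1$. Its $(a,b)$ entry vanishes unless the times increase along the path from $b$ to $a$. In that case, if the path has length $d$, the squared entry is $p^dq^{T-d}$. Retraining only sets some of these entries to zero.

Root the tree at $i$. Split the matrix according to the number $l$ of upward edges and the number $d-l$ of downward edges in the path. Each part is block diagonal, with blocks indexed by the highest vertex of the path.

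Within a block, a nonzero entry is determined by its set of $d$ times. The block's squared Frobenius norm is therefore at most $\pi_d=\binom Tdp^dq^{T-d}$. With $D\sim\mathrm{Bin}(T,p)$, Cauchy–Schwarz bounds the operator norm by
$$\sum_d(d+1)\sqrt{\pi_d}\le\Big(\frac{\pi^2}{6}\,\mathbb E(D+1)^4\Big)^{1/2}.$$
Put $\nu=pT$. The $k$th factorial moment of $D$ is at most $\nu^k$, so
$$\mathbb E(D+1)^4\le\nu^4+10\nu^3+25\nu^2+15\nu+1\le5(1+\nu)^4 .$$
Since $5\pi^2/6<9$, the claim follows. ∎

### B.3 Proofs of Theorem 3 and Proposition 6

The next lemma is a robust form of (2). It does not require regular training.

**Lemma 12.** *Assume $|w|\le\gamma$. Choose a set of shielded vertices in each of the four classes. Suppose that the early-by-late blocks of retrained predictions at $i$ and at $j$ both have Frobenius norm at least $\rho$. Then*
$$d(X,\theta^*)^2\ge\frac{2\gamma^2w^2}{\gamma^2+w^2}\cdot\frac{\rho^2}{\gamma^2}.$$

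*Proof.* Collect the factors of Lemma 8 into vectors $o,\alpha$ at $i$ and $o',\alpha'$ at $j$. Put $x=\|o\|\|\alpha\|$, $y=\|o'\|\|\alpha'\|$ and $x_0=\rho/\gamma$.

By the triangle inequality, the two same-side blocks contribute at least $\gamma^2(x_0-x)_+^2+\gamma^2(x_0-y)_+^2$ to $d^2$. The retrained cross blocks are zero, so the cross blocks contribute
$$w^2\big(\|o\|^2\|\alpha'\|^2+\|o'\|^2\|\alpha\|^2\big)\ge2w^2xy .$$

To minimize the sum of these bounds, we may assume $x,y\le x_0$. The resulting quadratic is convex because $|w|\le\gamma$. It is stationary at $x=y=\gamma^2x_0/(\gamma^2+w^2)$, where its value is $2\gamma^2w^2x_0^2/(\gamma^2+w^2)$. ∎

*Proof of Theorem 3.* Count $i$ and $j$ as unshielded. Let $\zeta$ be the sum, over the four distributions $\psi_i^2,\psi_j^2,\chi_i^2/M,\chi_j^2/M$, of the probability of an unshielded vertex.

By Lemma 10, Lemma 12 applies to the sets of all shielded vertices with $\rho^2=qM(1-\zeta)_+$. Thus
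$$R(X)^2\ge\frac{2pqM(1-\zeta)_+}{p(2M+4q+p)}\ge1-p-\zeta-\frac{4q+p}{2M}\ge1-\varepsilon_0-\zeta .$$
It remains to bound $\zeta$. By Lemma 9, the depth $D$ under each of the four distributions satisfies
$$\mathbb E\,z^{-D}\le e^{\mu(1/z-1)}\qquad(z\ge1). \tag{4}$$

(a) An unshielded vertex has depth at most $K$, and $\mathbf 1\{D\le K\}\le z^{-D}e^{K(z-1)}$. Apply (4) with $z=\sqrt{\mu/K}$, or with $z\to\infty$ if $K=0$. This gives $\zeta\le4e^{-(\sqrt\mu-\sqrt K)^2}$.

(b) Fix a sequence of $d$ distinct retained examples. We sum over the ways to distribute them among the epochs. The probability that they are visited in this order is at most
$$\sum_{d_1+\dots+d_E=d}\frac{(r/|S_R|)^d}{d_1!\cdots d_E!}=\frac{\lambda^d}{d!}\le z^{-d}e^{\lambda z}.$$

If $a$ is unshielded, trace a dependency path back from $a$ until it first reaches $\{i,j\}$ or exceeds depth $10T^2$.

In the first case, the unique path from $\{i,j\}$ to $a$ was visited in order. Average over $a$ and apply (4) with $z=\sqrt{\mu/\lambda}$. The probability is at most $e^{2\sqrt{\lambda\mu}-\mu}$.

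In the second case, some path of $l=8T^2$ retained examples ending at $a$ was visited in order. There are at most $T^l$ such paths, and $\lambda\le T/4$. So the probability is at most $(eT\lambda/l)^l\le e^{-l}\le e^{-\mu}$.

Adding over the four distributions gives $\mathbb E\zeta\le8e^{2\sqrt{\lambda\mu}-\mu}$.

(c) By the Chernoff bound, each distribution makes at most $\mu/2$ moves with probability at most $e^{-\mu/8}$. Every vertex reached by more moves has probability at most $p^{\mu/2}$. At most $2r$ such vertices are touched by fine-tuning, and the rest are shielded. Since the four supports are disjoint, $\zeta\le4e^{-\mu/8}+2rp^{\mu/2}$. ∎

*Proof of Proposition 6.* Attach two paths of length $L$ to each of $i$ and $j$. Set all labels to 1 and $\gamma=\eta=1$, so every $w_e=1$. Train outward along one path at $i$ and one path at $j$. Then train on $e_0$, and then outward along the other two paths.

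Here $\|u\|^2=\|v\|^2=2$. Every retrained row on the side of $i$ equals $u$ plus a sum of other initial rows from a single path, and likewise at $j$ with $v$. So every retrained early-by-late prediction on one side equals 2. With $K\le L/2$, each path has at least $L/2$ shielded vertices. Lemma 12 with $\rho=L$ gives $d(X,\theta^*)^2\ge L^2$.

Training on $e_0$ adds $v$ to the rows of $i$ and its late path, and adds $u$ to the corresponding rows at $j$. This changes $(L+1)^2$ predictions by 4, changes $3L(L+1)$ predictions by 2, and changes no others. Hence $d(\theta,\theta^*)^2\le28(L+1)^2\le63L^2$, and $R(X)\ge1/8$. ∎

### B.4 Proof of Theorem 4

**The matching problem is well conditioned.** Fix a vertex $a$. Let $b_s$ be its partner at time $s$, with coefficient $w_s$, and put $n_s=\theta_{b_s}^s=\gamma\theta_{b_s}^{s-1}+w_s\theta_a^{s-1}$. The vectors $\theta_a^0,\theta_{b_1}^0,\dots,\theta_{b_T}^{T-1}$ are orthonormal. So for $s<s'$,
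$$\langle n_s,n_{s'}\rangle=w_{s'}\gamma^{s'-1-s}\langle n_s,\theta_a^s\rangle=2w_sw_{s'}\gamma^{s'-s}.$$
The Gram matrix of the $n_s$ is therefore $(1-2p)I+2[w_sw_{s'}\gamma^{|s-s'|}]$. It is at least $I/2$, because $[\gamma^{|s-s'|}]$ is positive semidefinite.

The final row of $b_s$ is $\gamma^{T-s}n_s+z_s$, with $\|z_s\|^2=1-q^{T-s}$. The $z_s$ come from subtrees attached to $b_s$ after time $s$, so they are orthogonal to each other and to every $n_{s'}$. The Gram matrix of the final rows of $a$'s neighbors is thus also at least $I/2$.

For $\xi\in\mathbb R^{S'}$, let $C_\xi$ be the symmetric matrix with entries $\xi_e$. Summing the preceding bound over $a$ gives $\|C_\xi\theta\|_F\ge\|\xi\|$. Since $\|C_\xi\|_F=\sqrt2\|\xi\|$,
$$\|C_\xi X\|_F\ge\tfrac12\|\xi\|\qquad\text{whenever }\|X-\theta\|_F\le\tfrac13 . \tag{5}$$

**The initial residual is small.** Let $\xi$ now be the residual vector along the flow, with initial value $\xi_0$. By Lemma 10, the squared residual on $e_0$ is $4pq^{2\tau+1}\le4pe^{-\mu}$. The other nonzero residuals have the form $p\,\psi_c(a)\psi_c(b)$.

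After $k$ of the splitting steps of Lemma 9, the sum of fourth powers of the entries is $(p^2+q^2)^k$. Let $J_k$ be the sum, over examples $\{a,b\}$, of the squared product of the entries at $a$ and $b$. Old examples are scaled by $q^2$, and each support vertex gains one new example. So
$$J_0=0,\qquad J_{k+1}=q^2J_k+pq(p^2+q^2)^k .$$
Hence $J_\tau\le\mu q(1-2pq)^{\tau-1}\le1.6\,\mu e^{-3\mu/2}$. It follows that
$$\|\xi_0\|^2\le4pe^{-\mu}+2p^2J_\tau\le5pe^{-\mu}.$$
For $\mu\ge4$ this gives $2\|\xi_0\|<1/3$.

**The flow barely moves.** The flow is $\dot X=-C_\xi X$. While (5) applies,
$$-\frac{\mathrm d}{\mathrm ds}\|\xi\|=\frac{\|\dot X\|_F^2}{\|\xi\|}\ge\tfrac12\|\dot X\|_F\ge\tfrac14\|\xi\| .$$
The path therefore has length at most $2\|\xi_0\|<1/3$, and it never leaves the region of (5). The residual decays exponentially, $X$ converges, and at all times
$$\|X-\theta\|_F\le2\sqrt{5p}\,e^{-\mu/2}.$$
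By (3), $\|\theta-\theta^*\|_F=\sqrt{2p}$. This proves the bound on the weights.

For predictions, Lemma 11 gives
$$\|\Pi(XX^\top-\theta\theta^\top)\Pi\|_F\le(2\Lambda+\tfrac13)\|X-\theta\|_F .$$
Every pair on which $\theta$ and $\theta^*$ differ is kept by $\Pi$, and each unordered pair appears twice in the Frobenius norm. With $d(\theta,\theta^*)\ge\sqrt{3p}$, the triangle inequality yields
$$R(X)\ge1-\frac{(2\Lambda+\frac13)\,2\sqrt{5p}}{\sqrt{6p}}\,e^{-\mu/2}\ge1-5\Lambda e^{-\mu/2}.\qquad∎$$

### B.5 Proof of Theorem 5

**The procedure.** For $1\le d\le k$, consider the examples that join depth $d-1$ to an increasing late vertex of depth $d$. Let $C_d$ be the symmetric matrix with entry $w_e/\gamma$ on each of them. Put
$$N=\sum_{d=0}^kC_d\cdots C_1,\qquad \bar N=\sum_{d=0}^k(-1)^dC_d\cdots C_1,\qquad F=\mathbf 1_i\mathbf 1_j^\top+\mathbf 1_j\mathbf 1_i^\top,$$
where the empty product is $I$. The procedure outputs
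$$X=\theta-\frac{w\,q^{\tau}}{(q-p)^{\tau+1}}\,N\,F(\gamma I-wF)\,\bar N^\top\theta . \tag{6}$$

Each multiplication by a $C_d$ or by $F$ is one fine-tuning step. Horner's rule computes $\bar N^\top\theta=\theta-C_1(\theta-C_2(\cdots))$ in $k$ steps. The middle factor takes two steps, and $N$ takes $k$ more.

The number of examples used is $2\sum_{d\le k}\binom\tau d-1$. This is at most $2p^{-k}(1+p)^\tau\le2e^\mu p^{-k}$, and it equals $2^{\tau+1}-1$ for $k=\tau$.

**Exactness.** Let $\bar\psi_i$ be $\psi_i$ with its signs reversed at odd depths. A superscript $\le k$ denotes truncation at depth $k$. At an increasing late vertex of depth $d$, the value of $\psi_i$ is $\gamma^{\tau-d}$ times the product of the $w_e$ along the path. Hence
$$N\mathbf 1_i=\gamma^{-\tau}\psi_i^{\le k},\qquad \bar N\mathbf 1_i=\gamma^{-\tau}\bar\psi_i^{\le k}.$$
Since $A_s^{-1}=(\gamma I-W_s)/(q-p)$, we also have
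$$\theta_i^t=(q-p)^{-\tau}\theta^\top\bar\psi_i,\qquad v=\frac{\gamma\theta_j^t-w\theta_i^t}{q-p},$$
and symmetrically for $\theta_j^t$ and $u$.

Define $\hat u,\hat v$ by these formulas with $\bar\psi^{\le k}$ in place of $\bar\psi$. Then (6) reads
$$X=\theta-w\big(\psi_i^{\le k}\hat v^\top+\psi_j^{\le k}\hat u^\top\big).$$
For $k=\tau$ nothing is truncated, and (3) gives $X=\theta^*$.

**Truncation error.** Suppose $k<\tau$. Each discarded tail has norm
$$\sigma=\Pr[\mathrm{Bin}(\tau,p)>k]^{1/2}\le e^{\mu-k/2},$$
by Markov's inequality applied to $e^{\mathrm{Bin}(\tau,p)}$. By Lemma 11 and $\gamma+|w|\le\sqrt2$, both $\|v-\hat v\|$ and $\|u-\hat u\|$ are at most $\sqrt2\,\Lambda\sigma(q-p)^{-\tau-1}$.

For $p\le1/4$ we have $(q-p)^{-1}\le\min\{2,e^{3p}\}$. Comparing with (3),
$$\|X-\theta^*\|_F\le2\sqrt p\,\sigma\big(1+2\sqrt2\,\Lambda e^{3\mu}\big)\le8\sqrt p\,\Lambda e^{4\mu-k/2}\le\Lambda .$$

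The rows of $X-\theta^*$ involve only initial rows of depth at most $2T$. They are therefore orthogonal to all rows of $\theta^*$ of depth above $3T$. Lemma 11 gives
$$\sqrt2\,d(X,\theta^*)\le2\Lambda\|X-\theta^*\|_F+\|X-\theta^*\|_F^2\le3\Lambda\|X-\theta^*\|_F .$$
Dividing by $d(\theta,\theta^*)\ge\sqrt{3p}$ gives $R(X)\le10\Lambda^2e^{4\mu-k/2}\le\varepsilon$. ∎

### B.6 Proof of Theorem 7

Assume $K<T$, since otherwise there is nothing to prove. Let $G=\theta\theta^\top=A_T\cdots A_1A_1\cdots A_T$. We use only its entries at depth at most $2T$, and these can be computed in the tree. Let $U$ and $\tilde U$ be the two given branches at $i$, and let $U^c$ be the complement of $U$.

**The cut has small rank.** One example joins $U$ to $U^c$, so each block $A_s[U,U^c]$ has rank at most one. The identity $(AB)_{12}=A_{11}B_{12}+A_{12}B_{22}$ shows that the rank of this block is subadditive under products. So $\Gamma=G[U,U^c]$ has rank at most $2T$.

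**Fine-tuning must keep most of that rank.** In either run, a prediction vanishes at distance greater than $2T$. At distance exactly $2T$ in that run's graph, it is a product of $2T$ coefficients and is nonzero.

Take the vertices of depths $K+1,\dots,2T-K$ on a path in $U$. Take also those of depths $K,\dots,2T-K-1$ on a path from $i$ into $\tilde U$. The retrained predictions between these two lists form an anti-triangular matrix with nonzero anti-diagonal. Its rank is $2T-2K$.

Let $H$ and $\tilde H$ be the corresponding rows of $h$. By locality, $H$ is supported in $U$ and $\tilde H$ is supported in $U^c$, both at depth at most $2T$. The fine-tuned block is $H\Gamma\tilde H^\top$. If it equals the retrained block, then
$$\operatorname{rank}(H\Gamma)\ge2T-2K\ge\operatorname{rank}\Gamma-2K .$$
Frobenius's rank inequality now gives, for every matrix $Q$,
$$\operatorname{rank}(H\Gamma Q)\ge\operatorname{rank}(H\Gamma)+\operatorname{rank}(\Gamma Q)-\operatorname{rank}\Gamma\ge\operatorname{rank}(\Gamma Q)-2K. \tag{7}$$

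**So cross predictions survive.** Construct $U'$ and $H'$ in the same way at $j$. The block $G[U,U']$ has rank at least $2T-2$, by the anti-triangular argument applied to depths $d,d'\ge1$ with $d+d'+1=2T$. Applying (7) once on each side gives
$$\operatorname{rank}\big(H\,G[U,U']\,H'^\top\big)\ge2T-2-4K .$$
This matrix consists of fine-tuned predictions across $e_0$. All of these are zero under retraining, so $K\ge(T-1)/2$. ∎

### B.7 Gaussian initialization

Fix the dataset, draw the entries of $\theta^0$ independently from $\mathcal N(0,1/m)$, and let $m\to\infty$. Assume that each $\ell'(\cdot,y_e)$ is continuous at zero and that the output rows $X_a$ stay bounded. Then (2) and the bounds of Theorem 3 hold up to an additive error that tends to zero in probability. In part (b), the error enters before the expectation over sampling.

To see this, write $\theta^0=\Sigma^{1/2}Q$, where $Q$ has orthonormal rows and $\beta=\|\Sigma-I\|_{\rm op}\to0$. By continuity, the coefficients and predictions of both training runs converge to their orthonormal values.

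Using the realized matrices $A_s$ and $h$, put $\tilde X=hA_T\cdots A_1Q$. The proof of Lemma 8 allows arbitrary coefficients, so it applies to $\tilde X$. Moreover,
$$|f_{ab}(X)-f_{ab}(\tilde X)|\le\beta\|\tilde X_a\|\|\tilde X_b\|\le\frac{\beta}{1-\beta}\|X_a\|\|X_b\|\to0 .$$
This transfers (2) and Lemma 12 to $X$. The bounds on $\zeta$ depend only on which examples are used at which steps, so they are unchanged.
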